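# A LEAST-DELAY PROOF OF CONVEXITY FOR MULTICAST BEAMFORMING WITH VANDERMONDE CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karipidis, Sidiropoulos and Luo showed that minimum-power multi-group multicast beamforming is equivalent to a semidefinite program (SDP) when the steering vectors are Vandermonde. We give a short, self-contained proof. Among the positive semidefinite matrices with a given beam pattern, take one whose energy lies as early along the array as possible. If its rank exceeded one, shifting a single vector by one antenna would move the energy earlier still. The argument needs no polynomial roots, duality, Schur complements or induction, and it also produces the optimal beamformers. We then reprove the two robust results of the same paper: the scaling law for a single group with spherical channel errors of a common radius, and the SDP formulation for Vandermonde channels with interval angle errors, the latter for any number of groups.

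## 1. INTRODUCTION

Consider an array of $N$ antennas serving $M$ single-antenna receivers, which are partitioned into groups $\mathcal G_1,\dots,\mathcal G_G$. Receiver $i$ has channel $\mathbf h_i\in\mathbb C^N$, noise power $\sigma_i^2>0$, and a target $c_i>0$ for its signal to interference plus noise ratio (SINR). With one beamformer per group, the design problem is

$$
\mathcal P:\quad \min_{\{\mathbf w_k\in\mathbb C^N\}}\ \sum_{k=1}^G\|\mathbf w_k\|^2
\quad\text{s.t.}\quad
\frac{|\mathbf w_k^H\mathbf h_i|^2}{\sum_{l\ne k}|\mathbf w_l^H\mathbf h_i|^2+\sigma_i^2}\ge c_i,\quad \forall i\in\mathcal G_k,\ \forall k .
$$

For general channels, $\mathcal P$ is NP-hard even when $G=1$ [10]. The main theorem of [6] is that $\mathcal P$ is equivalent to an SDP when the channels are Vandermonde:

$$
\mathbf h_i=\mathbf h(\theta_i),\qquad \mathbf h(\theta):=[1\ \ e^{j\theta}\ \cdots\ e^{j(N-1)\theta}]^T. \tag{1}
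$$

The difficult step is to show that one beamformer can reproduce the beam pattern of any positive semidefinite matrix. In [6], this step is imported from the semidefinite description of autocorrelation sequences in [1]. The later treatments [7, 8] also rest on spectral factorization, that is, on the Fejér–Riesz theorem. Its usual proof factors a polynomial, pairs the roots across the unit circle, and shows that roots on the circle have even multiplicity.

The closest earlier work avoids roots. Following McLean and Woerdeman [9], Dumitrescu [3, Sec. 2.6.1] maximizes the top-left entry over the positive semidefinite matrices with given diagonal sums, and shows that the maximizer has rank one; see also [5, Sec. 4.2]. That proof, recalled here from memory, splits off a Schur complement and slides it along the diagonal. This shows that the first row of the complement vanishes, and the step is then repeated for the remaining rows.

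The extremal approach and the sliding step come from that work. Our change is to minimize the *delay* $\sum_n nX_{nn}$, an objective suggested by Robinson's energy-delay theorem for minimum-phase filters (see [4]; the theorem is not used here). The top-left entry detects a shift only when energy reaches the first antenna, whereas the delay detects every shift. One shift of one vector therefore finishes the proof, without the Schur complement, its nonzero pivot, or the repetition. The saving is large relative to the proof by roots and more modest relative to [3].

Section 2 contains the entire proof of the main theorem. Sections 3 and 4 treat the robust results of [6].

## 2. EXACT SOLUTION IN THE VANDERMONDE CASE BY A SINGLE SHIFT

Index the antennas by $0,\dots,N-1$. For a Hermitian matrix $\mathbf X$, define the diagonal sums and the beam pattern by

$$
r_{\mathbf X}(\ell):=\sum_m X_{m,m+\ell},\qquad
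p_{\mathbf X}(\theta):=\mathbf h(\theta)^H\mathbf X\,\mathbf h(\theta)=\sum_{|\ell|<N}r_{\mathbf X}(\ell)e^{j\ell\theta}. \tag{2}
$$

If $\mathbf X=\mathbf w\mathbf w^H$, then $r_{\mathbf X}$ is the autocorrelation of $\mathbf w$, $r_{\mathbf X}(0)=\|\mathbf w\|^2$, and $p_{\mathbf X}(\theta)=|\mathbf w^H\mathbf h(\theta)|^2$. Hence, under (1), problem $\mathcal P$ is the restriction to matrices $\mathbf Y_k=\mathbf w_k\mathbf w_k^H$ of the SDP

$$
\begin{aligned}
\mathcal V:\quad &\min_{\{\mathbf Y_k\succeq\mathbf 0\}}\ \sum_{k=1}^G r_{\mathbf Y_k}(0)\\
&\text{s.t.}\quad p_{\mathbf Y_k}(\theta_i)-c_i\sum_{l\ne k}p_{\mathbf Y_l}(\theta_i)\ge c_i\sigma_i^2,\quad\forall i\in\mathcal G_k,\ \forall k .
\end{aligned}
$$

This is problem $\mathcal V$ of [6], with its variables $\mathbf r_k=r_{\mathbf Y_k}$ substituted out. It is also the standard semidefinite relaxation of $\mathcal P$. To extract beamformers we use a second SDP, defined for any $\mathbf Y\succeq\mathbf 0$:

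$$
\mathcal D(\mathbf Y):\quad \min_{\mathbf X\succeq\mathbf 0}\ \tau(\mathbf X):=\sum_{n=0}^{N-1}nX_{nn}\quad\text{s.t.}\quad r_{\mathbf X}=r_{\mathbf Y}.
$$

**Claim 1.** *Assume (1). Then $\mathcal P$ is feasible if and only if $\mathcal V$ is, and in that case both minima are attained and are equal. If $\{\mathbf Y_k\}$ is optimal for $\mathcal V$, then there are vectors $\mathbf w_k$ with autocorrelations $r_{\mathbf Y_k}$, and any such vectors are globally optimal for $\mathcal P$. They can be obtained by solving the problems $\mathcal D(\mathbf Y_k)$.*

**Proof:** We first establish the following.

**Lemma 1.** *For every $\mathbf Y\succeq\mathbf 0$, problem $\mathcal D(\mathbf Y)$ has a minimizer, and every minimizer has the form $\mathbf w\mathbf w^H$.*

**Proof:** The feasible set contains $\mathbf Y$, and it is compact because the trace is fixed. So a minimizer $\mathbf X$ exists. Write $\mathbf X=\mathbf B\mathbf B^H$, where $\mathbf B$ has linearly independent columns, and suppose there are at least two of them. Then some unit vector $\mathbf u$ is annihilated by the top row of $\mathbf B$. The vector $\mathbf v:=\mathbf B\mathbf u$ is nonzero and has $v_0=0$. Shift it to $\mathbf v':=[v_1\ \cdots\ v_{N-1}\ \ 0]^T$, and set

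$$
\mathbf X':=\mathbf X-\mathbf v\mathbf v^H+\mathbf v'\mathbf v'^H=\mathbf B(\mathbf I-\mathbf u\mathbf u^H)\mathbf B^H+\mathbf v'\mathbf v'^H\succeq\mathbf 0 .
$$

Since $v_0=0$, the shift preserves the autocorrelation of $\mathbf v$ and lowers the weight of each $|v_n|^2$ in $\tau$ by one. Thus

$$
r_{\mathbf X'}=r_{\mathbf X},\qquad \tau(\mathbf X')=\tau(\mathbf X)-\|\mathbf v\|^2, \tag{3}
$$

which contradicts minimality. $\square$

By (2), the cost and constraints of $\mathcal V$ depend only on the diagonal sums. Lemma 1 therefore turns every feasible point of $\mathcal V$ into a feasible point of $\mathcal P$ with the same cost. In the other direction, $\mathcal P$ is a restriction of $\mathcal V$. Finally, $\mathcal V$ attains its minimum when feasible, because its feasible set is closed and a bound on the cost bounds every $\mathbf Y_k$. This proves Claim 1. $\square$

The second step cannot in general be omitted, although the experiments in [6] always returned rank-one solutions. Take $N=2$, $G=1$, two receivers at $\theta=0$ and $\theta=\pi$, and $c_i\sigma_i^2=1$. Adding the two constraints gives $\operatorname{trace}\mathbf Y\ge1$, so the rank-two matrix $\mathbf I/2$ is optimal for $\mathcal V$. The shift converts it to $\operatorname{diag}(1,0)$.

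Identity (3) also controls inexact minimization. Let $\mathbf X$ be any feasible point of $\mathcal D(\mathbf Y)$ of rank at least two, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Take the columns of $\mathbf B$ to be the eigenvectors scaled by $\sqrt{\lambda_m}$, and choose $\mathbf u$ supported on its first two entries. Then $\|\mathbf v\|^2\ge\lambda_2$, and so

$$
\lambda_2\le\tau(\mathbf X)-\tau_{\min},
$$

where $\tau_{\min}$ is the optimal value of $\mathcal D(\mathbf Y)$.

## 3. ROBUST SINGLE-GROUP BEAMFORMING FOR GENERAL CHANNELS

In this section $G=1$ and the channels are arbitrary. Each normalized channel $\mathbf h_i/\sqrt{c_i\sigma_i^2}$ is known only to lie within distance $\epsilon\ge0$ of a nominal vector $\bar{\mathbf h}_i$. The worst-case design is

$$
\mathcal{RB}_\epsilon:\quad\min_{\mathbf w\in\mathbb C^N}\|\mathbf w\|^2\quad\text{s.t.}\quad|\mathbf w^H(\bar{\mathbf h}_i+\mathbf e)|\ge1,\quad\forall\,\|\mathbf e\|\le\epsilon,\ \forall i,
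$$

and $\mathcal{RB}_0$ is the non-robust problem. As $\mathbf e$ varies, $\mathbf w^H\mathbf e$ fills the disc of radius $\epsilon\|\mathbf w\|$ about zero. Hence, as in [11], the constraints are equivalent to

$$
|\mathbf w^H\bar{\mathbf h}_i|\ge1+\epsilon\|\mathbf w\|,\quad\forall i. \tag{4}
$$

The next statement is Claim 1 of [6], with the condition needed for its converse made explicit.

**Claim 2.** *If $\mathbf w'$ solves $\mathcal{RB}_\epsilon$, then $\mathbf w'/(1+\epsilon\|\mathbf w'\|)$ solves $\mathcal{RB}_0$. Conversely, let $\mathbf w_o$ solve $\mathcal{RB}_0$. If $\epsilon\|\mathbf w_o\|<1$, then $\mathbf w_o/(1-\epsilon\|\mathbf w_o\|)$ solves $\mathcal{RB}_\epsilon$. Otherwise $\mathcal{RB}_\epsilon$ is infeasible.*

**Proof:** Write $\mathbf w=\mathbf u/s$ with $\|\mathbf u\|=1$ and $s>0$. Let $g(\mathbf u):=\min_i|\mathbf u^H\bar{\mathbf h}_i|$, and let $\gamma$ be its maximum on the unit sphere. By (4), $\mathcal{RB}_\epsilon$ asks for the largest $s>0$ with $s+\epsilon\le g(\mathbf u)$. It is therefore feasible exactly when $\gamma>\epsilon$, and its solutions are then precisely the vectors $\mathbf u/(\gamma-\epsilon)$ with $g(\mathbf u)=\gamma$. The two scalings in the claim exchange $\mathbf u/(\gamma-\epsilon)$ and $\mathbf u/\gamma$, and $\epsilon\|\mathbf w_o\|<1$ means $\gamma>\epsilon$. $\square$

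## 4. EXACT ROBUST SOLUTION FOR UNCERTAIN VANDERMONDE ANGLES

Return to (1), with any $G$. Fix $0<\Delta\le\pi$, and suppose that $\theta_i$ is known only to lie in the arc $I_i=[\bar\theta_i-\Delta,\bar\theta_i+\Delta]$, taken modulo $2\pi$. This arc is the set on which

$$
d_i(\theta):=\cos(\theta-\bar\theta_i)-\cos\Delta
$$

is nonnegative. Let $\mathcal P_\Delta$ be problem $\mathcal P$ with the $i$th constraint imposed for all $\theta_i\in I_i$. The case $G=1$ is treated in [6], where the extension to several groups is stated without proof. Consider

$$
\begin{aligned}
\mathcal V_\Delta:\quad&\min_{\{\mathbf Y_k,\mathbf A_i,\mathbf C_i\succeq\mathbf 0\}}\ \sum_{k=1}^G r_{\mathbf Y_k}(0)\\
&\text{s.t.}\quad p_{\mathbf Y_k}-c_i\sum_{l\ne k}p_{\mathbf Y_l}-c_i\sigma_i^2=p_{\mathbf A_i}+d_i\,p_{\mathbf C_i},\quad\forall i\in\mathcal G_k,\ \forall k .
\end{aligned}
$$

Here $\mathbf A_i$ has order $N$ and $\mathbf C_i$ has order $N-1$. Patterns are defined by (2) in the appropriate dimension, and a matrix of order zero has pattern zero. Each constraint equates two real trigonometric polynomials and amounts to $N$ linear equations between their coefficients. Thus $\mathcal V_\Delta$ is an SDP.

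**Claim 3.** *For Vandermonde channels, any $G$, and $0<\Delta\le\pi$, Claim 1 holds with $\mathcal P_\Delta$ and $\mathcal V_\Delta$ in place of $\mathcal P$ and $\mathcal V$.*

**Proof:** We need the known description of nonnegativity on an arc [2], a trigonometric form of the Markov–Lukács theorem. For completeness we prove it, by the classical device of subtracting a minimum and dividing out the resulting zeros.

**Lemma 2.** *Let $I$ be one of the arcs above and $d$ its defining function. A real trigonometric polynomial $f$ of degree at most $n$ is nonnegative on $I$ if and only if $f=p_{\mathbf A}+d\,p_{\mathbf C}$ for some $\mathbf A,\mathbf C\succeq\mathbf 0$ of orders $n+1$ and $n$.*

**Proof:** Sufficiency is clear. Put $z=e^{j\theta}$ and $s_\alpha:=|z-e^{j\alpha}|^2$. Let $K_n$ be the cone of functions $p_{\mathbf A}+d\,p_{\mathbf C}$. Its elements are the sums of terms $|q(z)|^2$ and $d\,|\tilde q(z)|^2$, for polynomials with $\deg q\le n$ and $\deg\tilde q\le n-1$. It contains the nonnegative constants, which settles $n=0$. For $n\ge1$ it contains $s_\alpha K_{n-1}$. It also contains $dK_{n-1}$, because $d^2=|zd|^2$ and $zd$ is a quadratic in $z$. We use induction on $n$.

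First suppose that $f\ge0$ on $I$ has a multiple zero $\beta\in I$, or vanishes at two distinct endpoints of $I$. The quadratic $zs_\beta$ has a double root at $e^{j\beta}$, and the roots of $zd$ correspond to the endpoints. So one of these two quadratics divides the polynomial $z^nf$. Hence $f=s_\beta f_1$ or $f=df_1$, where $f_1$ is a trigonometric polynomial of degree at most $n-1$. By continuity, $f_1$ is real and is nonnegative on $I$. Thus $f_1\in K_{n-1}$ and $f\in K_n$.

For a general $f\ge0$ on $I$, subtract its minimum over $I$, so that $f(\alpha)=0$ for some $\alpha\in I$. If this zero is multiple, we are done. Otherwise $\Delta<\pi$, the point $\alpha$ is an endpoint, and $f/s_\alpha\to+\infty$ as $\theta\to\alpha$ within $I$. So $f/s_\alpha$ attains its minimum $\mu\ge0$ over $I\setminus\{\alpha\}$ at some $\beta$. The function $f-\mu s_\alpha$ is nonnegative on $I$ and vanishes at $\alpha$ and $\beta$. Either $\beta$ is interior, and hence a multiple zero, or it is the other endpoint. By the preceding paragraph $f-\mu s_\alpha\in K_n$, and therefore $f\in K_n$. $\square$

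By Lemma 2 with $n=N-1$, matrices $\mathbf Y_k\succeq\mathbf 0$ extend to a feasible point of $\mathcal V_\Delta$ exactly when they satisfy the constraints of $\mathcal V$ for all $\theta_i\in I_i$. These constraints define a closed set and depend only on the diagonal sums. For $\mathbf Y_k=\mathbf w_k\mathbf w_k^H$ they are the constraints of $\mathcal P_\Delta$. The proof of Claim 1 now applies unchanged. $\square$

## 5. CONCLUSIONS

For Vandermonde channels, the equivalence of multicast beamforming with an SDP follows from one observation. A positive semidefinite matrix of rank at least two contains a component that can be shifted by one antenna, which preserves the beam pattern and reduces the delay. Minimizing the delay thus proves exactness and yields optimal beamformers. Together with the classical description of nonnegativity on an arc, the same observation handles interval angle errors for any number of groups. The single-group scaling law for spherical errors follows separately, from the fact that the optimal beam directions do not depend on the common error radius as long as the problem is feasible.
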